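# Channel-Adaptive Scaling Can Destabilize Primal-Dual Network Utility Maximization under Arbitrarily Slow Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Primal-dual algorithms for network utility maximization (NUM) are often accelerated by adapting their scaling matrices to the channel state. If the algorithm converges in every channel state, one expects it to track the optimum once the fading is slow enough. We show that this is false. We consider smooth strongly concave utilities, strictly feasible linear constraints, diagonal scaling under a step-size condition, unclipped multipliers, and a finite state Markov channel whose sojourns last of order $N$ updates. For single-link power control with diagonal Newton scaling, we find a sharp load threshold. Below it, the long-run mean-square error is $\mathcal O(1/N)$. Above it, if the linear power cost exceeds a constant, the multipliers diverge almost surely from every initial point for all large $N$. The failure is delayed: started at an optimum, every scaling policy obeys the $\mathcal O(1/N)$ law with high probability for $\exp(c\log^2N)$ updates. For the divergent link with two channel states, the number of accurate iterates is $\exp((1+o(1))\log^2N/\log\rho)$ in probability, with $\rho$ explicit. We then prove that a policy tracks on all problems of the class if and only if its dual scaling matrices are proportional to one another. Every other policy is repaired by a local square-root rescaling of the multipliers, and no other exponent works.**

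## I. Introduction

Distributed algorithms for network utility maximization (NUM) exchange messages at every iteration, so the channel state information (CSI) changes while they run. Chen, Lau and Cheng [1] studied this situation for the primal-dual scaled gradient algorithm (PDSGA) over a finite state Markov channel (FSMC). Assuming that the iteration is a Euclidean contraction in each state, they obtained tracking errors and constraint outage probabilities of order $1/N$, where $N$ is the ratio of the mean sojourn time to the update interval. They then chose the scaling matrices state by state, to make each frozen iteration converge quickly.

This design treats the channel states separately. However, the iterate is carried from one state to the next, while the scaling matrices change the metric in which it is measured. Three questions arise.

- **Can the adaptation itself cause instability?** Suppose that every state is strictly feasible, every frozen iteration converges globally, and the fading is as slow as we wish. Can the algorithm still diverge?
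- **How long does tracking last?** If it can diverge, we need the horizon over which the $1/N$ law remains valid.
- **Which adaptations are safe?** We seek a condition on the scaling matrices alone, and a distributed remedy when it fails.

Related tracking analyses include [2] for interference games and [3] for saddle point flows. Recent guarantees for heterogeneous step sizes [4] regularize the Lagrangian and confine the multipliers to a compact set. For randomly switched systems, slow switching preserves stability when the subsystems have comparable, exponentially decaying Lyapunov functions [5]; see [6] for asymptotically linear reaction networks. Accordingly, the blow-ups of stable linear subsystems in [7], [8] occur at fast or intermediate switching rates. For general nonlinear subsystems, it is known that a stabilizing deterministic dwell time need not exist [9].

In optimization, step sizes correlated with the data can bias an algorithm [10]. A mismatch between the constraint models of the primal and dual updates can also excite a parametric resonance [11]. In our setting the CSI is exact, the step sizes are small, and each frozen iteration has the correct fixed points. To our knowledge, none of the three questions has been answered for the PDSGA.

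We answer them for smooth strongly concave utilities, linear constraints and diagonal scaling. The first answer is yes, already for one link with the diagonal Newton scaling familiar from flow control [12], and we give the exact load threshold (Theorem 2). Tracking from an optimum always lasts $\exp(c\log^2N)$ updates with high probability (Theorem 1). This order is optimal, and we find the exact constant for the two-state link (Theorem 3). Finally, the primal scaling may be adapted freely, but the dual scaling is safe for all problems only if it is adapted by a scalar factor (Theorem 4). This leads to the remedy in Corollary 1.

Section II gives the model. Section III analyzes the convergence behavior, and Section IV characterizes safe adaptation. Section V evaluates an example, and Section VI concludes. The proofs of the theorems are in the appendices.

*Notations*: $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the spectral norm. Vector inequalities and $[\cdot]^+$ are componentwise. Logarithms are natural. The positive constants $c,C$ may change from line to line. They may depend on the problem, the scaling policy and the channel family, but not on $N$, the time or the initial point.

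## II. System Model

### A. Network Utility Maximization and the PDSGA

Let $\mathcal Q$ be a finite set of at least two channel states. In state $q$, the network solves

$$\underset{x\in\mathbb R^n_+}{\text{maximize}}\ -\phi_q(x)\qquad\text{subject to}\quad A_qx\le b_q ,\tag{1}$$

where $A_q\in\mathbb R^{m\times n}$. A *scaling policy* assigns positive diagonal matrices $D_q$ and $\Lambda_q$ to each state. With $t$ counting updates and $q=q_t$, the PDSGA [1, (14)–(15)] is

$$
\begin{aligned}
x_{t+1}&=\big[x_t-D_q(\nabla\phi_q(x_t)+A_q^T\lambda_t)\big]^+,\\
\lambda_{t+1}&=\big[\lambda_t+\Lambda_q(A_qx_t-b_q)\big]^+ .
\end{aligned}\tag{2}
$$

We call the problem *admissible* for the policy if, for some $\mu>0$, the following hold in every state.

- (A1) $\phi_q$ is $C^2$, and $\mu I\preceq D_q^{1/2}\nabla^2\phi_qD_q^{1/2}\preceq I$ on $\mathbb R^n_+$.
- (A2) Some $\bar x_q\ge0$ satisfies $A_q\bar x_q<b_q$.
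- (A3) $\|\Lambda_q^{1/2}A_qD_q^{1/2}\|^2\le\mu/8$.

For smooth strongly concave utilities, (A1) and (A3) hold after multiplying the policy by a small enough step size.

Write $y_t=(x_t,\lambda_t)\ge0$. The set $\mathcal Y_q$ of saddle points of (1) is nonempty and compact. The tracking error and the long-run mean-square error are

$$e_t=\operatorname{dist}(y_t,\mathcal Y_{q_t}),\qquad \mathrm{MSE}=\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E\,e_s^2 .$$

### B. Finite State Markov Channel Model

The channel $(q_t)$ has transition matrix $I+G_N/N$. We assume that $G_N\to G$ as $N\to\infty$, where $G$ is an irreducible generator with stationary distribution $\pi$. The FSMC of [1], with transition parameter $\varepsilon$ and update interval $\overline T$, has this form with $N=1/(\varepsilon\overline T)$. The initial state $q_0$ is arbitrary.

A *stage* is a maximal time interval on which the state is constant. Given its state, its length is geometric with parameter between $c/N$ and $C/N$.

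### C. Example: Power Control on a Single Link

A link has power gains $h_q\in(0,1]$, normalized so that $\max_qh_q=1$. It must meet an SNR target $a\in(0,h_{\min})$ within a unit power budget:

$$\underset{x\ge0}{\text{minimize}}\ \tfrac12x^2+Mx\qquad\text{subject to}\quad h_qx\ge a,\quad x\le1 .\tag{3}$$

Here $M\ge0$ is the linear power cost. Let $u$ and $v$ be the two multipliers, and take $D_q=1$ and $\Lambda_q=\gamma_q\operatorname{diag}(\kappa_q,1)$. With $z=v+M$, and primes denoting the next iterate, (2) becomes

$$x'=[h_qu-z]^+,\quad u'=[u+\gamma_q\kappa_q(a-h_qx)]^+,\quad z'=\max\{z+\gamma_q(x-1),M\}.\tag{4}$$

We assume throughout that

$$\kappa_q=1\text{ if }h_q=1,\qquad \kappa_qh_q\ge1,\qquad \gamma_q(1+\kappa_qh_q)\le\tfrac18 .\tag{5}$$

Then (3) is admissible with $\mu=1$. The main case is *Newton scaling*: $\gamma_q\equiv\gamma$ and $\kappa_q=h_q^{-2}$. Here $\Lambda_q$ is $\gamma$ times the inverse of the diagonal of the dual curvature matrix $A_q(\nabla^2\phi_q)^{-1}A_q^T$.

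## III. Convergence Behavior Analysis

### A. Behavior under Quasi-Static CSI

The Lagrangian is linear in $\lambda$, so the Jacobian of the unprojected map in (2) has an identity block and has norm at least one. The contraction hypothesis [1, (19)] is therefore unavailable for (2). We use the following lemma instead. Let $\mathcal K_q=\{w\ge0:A_q^Tw\ge0\}$.

*Lemma 1 (Frozen Dynamics):* Consider an admissible problem with $q_t\equiv q$, in the rescaled coordinates in which $D_q=I$ and $\Lambda_q=I$. Put $S=1+|y_0|$ and $\delta=\operatorname{dist}(\lambda_0,\mathcal K_q)$. There is $\beta\in(0,1)$ such that the following hold for all $t\ge1$.

(a) $|y_t|\le C(1+[S-ct]^+)$, and $e_t\le C\beta^{t-CS}$ for $t\ge CS$. In particular, $\sum_{t\ge0}e_t^2\le CS^3$.

(b) $|\lambda_t|\le[|\lambda_0|-ct]^++C(1+|x_0|+|x_t|)$.

(c) $|x_t|\le C\beta^t(|x_0|+\delta)+C$ and $|\lambda_t-\lambda_0|\le C(|x_0|+\delta+t)$.

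(d) For $w\in\mathcal K_q$ and $r=|\lambda_0-w|$, with the convention $0/0=0$,
$$|\lambda_t-w|\le r-c\delta^2/r+C(|x_0|+|x_t|+t).$$

*Proof:* See Appendix A. ■

Thus each frozen iteration converges globally, and geometrically near its saddle points. A large multiplier, however, may decrease only at bounded speed.

### B. Tracking over a Quasi-Polynomial Horizon

*Theorem 1 (Guaranteed Tracking Horizon):* Take any scaling policy and any admissible problem, and let $y_0\in\bigcup_q\mathcal Y_q$. For all large $N$ and every $t\ge1$, there is an event $\Omega_t$ such that

$$\Pr(\Omega_t)\ge1-t\,e^{-c\log^2N},\qquad \mathbb E\Big[\mathbf 1_{\Omega_t}\frac1t\sum_{s<t}e_s^2\Big]\le C\Big(\frac1N+\frac1t\Big).$$

*Proof:* See Appendix B. ■

### C. A Sharp Threshold for Divergence

For the single link, define

$$g_q=\gamma_q(a\kappa_q-1),\qquad \bar g=\sum_q\pi_qg_q,\qquad \Gamma=a\,\frac{\sum_q\pi_q\gamma_q\kappa_q}{\sum_q\pi_q\gamma_q}.$$

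The numbers $\bar g$ and $\Gamma-1$ have the same sign. For Newton scaling, $\Gamma=a\,\mathbb E_\pi[h^{-2}]$, which does not depend on the step size $\gamma$.

*Theorem 2 (Load Threshold):* Consider (4) under (5).

(i) If $\Gamma<1$, then $\mathrm{MSE}\le C/N$ for all large $N$ and every $y_0$.

(ii) If $\Gamma>1$, there are $M_0$ and $N_1$ such that the following holds for all $M\ge M_0$, all $N\ge N_1$ and every $y_0$. Almost surely,
$$\liminf_{t\to\infty}\frac{u_t+v_t}{t}\ge\frac{\bar g}2>0,$$
and $x_{t+1}=0$ for all large $t$ with $h_{q_t}<1$.

*Proof:* See Appendix C. ■

*Remark 1 (Mechanism and Constraint Outage):* When the multipliers are much larger than $N$, the best channel state keeps $u\approx z$. A typical fade is then too short to make $h_qu$ exceed $z$, so the link stays silent. Hence $u+z$ moves at rate $g_q$, and $\bar g$ is its average drift. In case (ii), the long-run outage fraction is at least $\sum_{h_q<1}\pi_q-o(1)$, rather than $\mathcal O(1/N)$. A backoff margin on the SNR constraint increases $a$, and can push $\Gamma$ across the threshold.

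### D. Lifetime of the Tracking Regime

*Definition 1 (Lifetime):* For a fixed accuracy $\epsilon>0$, the lifetime is $L_N=\#\{t\ge0:e_t\le\epsilon\}$.

*Theorem 3 (Exact Lifetime Exponent):* Consider the link with two states of gains $1$ and $h<1$, and with Newton scaling satisfying (5). Suppose that $\Gamma>1$, $M\ge M_0$ and $y_0\in\bigcup_q\mathcal Y_q$. Then, as $N\to\infty$,

$$\frac{\log L_N}{\log^2N}\longrightarrow\frac1{\log\rho}\quad\text{in probability},\qquad \rho=\frac{(1+h)(a+h^2)}{2h(a+h)}>1 .$$

*Proof:* See Appendix D. ■

*Remark 2 (Origin of the Exponent):* One well-timed fade and recovery multiplies the size of the multipliers by about $\rho$. At size $\rho^j$, this takes two unusually short stages, which have probability of order $(\rho^j/N)^2$. About $\log N/\log\rho$ such cycles reach size $N$, where the drift $\bar g$ takes over. The product of these probabilities gives the exponent. In particular, the order $\log^2N$ in Theorem 1 cannot be improved.

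## IV. Safe Scaling Matrix Adaptation

### A. Characterization of Safe Policies

*Definition 2 (Safe Policy):* A scaling policy is *safe* if, for every admissible problem, $\mathrm{MSE}\le C/N$ for all large $N$ and every $y_0$.

*Theorem 4 (Safe Policies):* A scaling policy is safe if and only if $\Lambda_q=s_q\Lambda$ for some fixed matrix $\Lambda$ and scalars $s_q>0$. If this condition fails, there is an admissible quadratic problem on which $e_t\to\infty$ almost surely, for all large $N$ and every $y_0$.

*Proof:* See Appendix E. ■

The condition does not involve $D_q$. It allows no tolerance in $\Lambda_q$: any state dependence in the ratio of two dual step sizes causes divergence on some problem.

### B. Distributed Rescaling of the Multipliers

Fix $\theta\in\mathbb R$, and modify (2) as follows. Whenever the state changes from $q$ to $\tilde q$, set

$$\lambda\leftarrow(\Lambda_{\tilde q}\Lambda_q^{-1})^{\theta}\lambda\tag{6}$$

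before evaluating the error and performing the next update. The original algorithm has $\theta=0$. Each multiplier needs only its own old and new step sizes, so (6) requires no messages.

*Corollary 1 (Square-Root Rule):* With $\theta=1/2$, every scaling policy is safe. With $\theta\ne1/2$, a policy is safe if and only if the matrices $\Lambda_q$ are proportional.

*Proof:* The vector $\hat\lambda_t=\Lambda_{q_t}^{-\theta}\lambda_t$ does not jump at a change of state. The pair $(x_t,\hat\lambda_t)$ follows (2) with constraint data $(\Lambda_q^\theta A_q,\Lambda_q^\theta b_q)$ and dual scaling $\Lambda_q^{1-2\theta}$. This substitution is a bijection between admissible problems, and it changes the errors by bounded factors. By Theorem 4, safety is equivalent to proportionality of the matrices $\Lambda_q^{1-2\theta}$. ■

*Remark 3 (Related Rescalings):* Moving the iterate when a step size changes is known for splitting methods [13], [14], where the purpose is to map old fixed points to new ones. Rule (6) with $\theta=1/2$ preserves the quantity $\lambda^T\Lambda_q^{-1}\lambda$ instead.

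## V. Numerical Example and Discussions

We evaluate the formulas for a link with two equally likely states and a 10 dB fade, so that $h=0.1$. Take Newton scaling with any $\gamma\le1/88$.

Both states are strictly feasible for $a<0.1$. However, $\Gamma=50.5\,a$, so the threshold is $a=2/101$. For large $M$, the algorithm therefore diverges even when the fade requires only 20% of the power budget. At $a=0.05$ we have $\rho=2.2$, and $\log L_N$ is asymptotic to $\log^2N/\log2.2$. Corollary 1 restores $\mathrm{MSE}=\mathcal O(1/N)$ for every $a<0.1$. On this link, it amounts to keeping $h_qu$ fixed when the channel changes.

Our results do not cover the critical case $\Gamma=1$, nonlinear constraints, or the non-diagonal blocks of [1, Sec. IV]. Clipping the multipliers also prevents unbounded growth, but it requires a prior bound on the optimal multipliers, which (6) does not.

## VI. Conclusions

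For linearly constrained, smooth strongly concave NUM, convergence in every channel state does not imply tracking under slow fading. Channel-adaptive diagonal scaling can produce a regime of accurate tracking that lasts $\exp(\Theta(\log^2N))$ updates and ends in divergence. Under (A1)–(A3), this is excluded for all problems exactly when the dual scaling matrices are proportional. The square-root rescaling removes that restriction.

## Appendix A: Proof of Lemma 1

We use two standard error bounds.

- For a nonempty polyhedron $\{w:Bw\le p\}$, the distance from $w$ to it is at most $C|[Bw-p]^+|$ [15].
- For a continuous piecewise affine map $\Psi$ with a zero, $\operatorname{dist}(\lambda,\Psi^{-1}(0))\le C|\Psi(\lambda)|$ whenever $|\Psi(\lambda)|$ is small enough [16]. Such a bound then holds on each bounded set.

Lyapunov functions with a primal-dual cross term (e.g., [17]) and the Slater drift argument (e.g., [18]) are also standard.

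Drop the index $q$. For a reference point $(\xi,w)\ge0$, put $\tilde x=x-\xi$, $\tilde\lambda=\lambda-w$ and
$$R^2=|\tilde x|^2+|\tilde\lambda|^2+2\langle\tilde\lambda,A\tilde x\rangle .$$
Since $\|A\|\le1/2$, $R$ is a norm of $(\tilde x,\tilde\lambda)$ within a factor $\sqrt2$ of the Euclidean norm. Its triangle inequality gives $\big|R-|\tilde\lambda|\big|\le|\tilde x|$.

The projection inequality yields
$$|\tilde x'|^2+|\tilde\lambda'|^2\le|\tilde x|^2+|\tilde\lambda|^2-|y'-y|^2-2\langle\nabla\phi(x)+A^T\lambda,\tilde x'\rangle+2\langle Ax-b,\tilde\lambda'\rangle .$$
By the three-point identity for Bregman distances and (A1),
$$2\langle\nabla\phi(x)-\nabla\phi(\xi),\tilde x'\rangle\ge\mu(|\tilde x|^2+|\tilde x'|^2)-|x'-x|^2 .$$
After adding the cross terms of $R'^2-R^2$, the bilinear terms sum to $2\langle\lambda'-\lambda,A(\tilde x+\tilde x')\rangle$. By (A3), this is at most $\frac12|\lambda'-\lambda|^2+\frac\mu2(|\tilde x|^2+|\tilde x'|^2)$. Hence

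$$
\begin{aligned}
R'^2\le R^2&-\tfrac12|\lambda'-\lambda|^2-\tfrac\mu2(|\tilde x|^2+|\tilde x'|^2)\\
&-2\langle\nabla\phi(\xi)+A^Tw,\tilde x'\rangle-2\langle b-A\xi,\tilde\lambda'\rangle .
\end{aligned}\tag{7}
$$

*Reference $(\bar x,0)$.* By (A2), the last term is at most $-c|\lambda'|$. The terms in $\tilde x'$ sum to at most $C-|\tilde x'|$. Thus $R'^2\le R^2-2cR'+C$, which gives $(R'+c/2)^2\le R^2$ whenever $R'$ exceeds a constant. Therefore $R_t\le\max\{R_0-ct/2,C\}$. This proves (b) and the first claim of (a).

*Reference $(x^*,\lambda^*)\in\mathcal Y_q$.* The last two terms of (7) are now nonpositive. The optimal multipliers are the zeros of
$$\Psi(\lambda)=\big(x^*-[x^*-\nabla\phi(x^*)-A^T\lambda]^+,\ \lambda-[\lambda+Ax^*-b]^+\big).$$
Comparison with (2) gives $|\Psi(\lambda)|\le C(|\lambda'-\lambda|+|\tilde x|+|\tilde x'|)$. After $CS$ steps, the iterates remain in a fixed bounded set. There, (7) and the second error bound show that $\min_{\lambda^*}R^2$ contracts by a fixed factor at each step. This proves the rest of (a).

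*Reference $(0,w)$ with $w\in\mathcal K_q$.* Here $\langle A^Tw,x'\rangle\ge0$. Since $-A^T\lambda\le x'-x+\nabla\phi(x)$, the first error bound gives $\operatorname{dist}(\lambda,\mathcal K_q)\le C(1+|x|+|x'|)$. So (7) implies
$$R'^2\le R^2-2c\big(|x|^2+\operatorname{dist}(\lambda,\mathcal K_q)^2\big)+C(1+R'),$$
where we may take $c\le1/8$. Solving for $R'$,
$$R'\le\Big(R^2-2c\big(|x|^2+\operatorname{dist}(\lambda,\mathcal K_q)^2\big)\Big)^{1/2}+C.\tag{8}$$

Let $R_*=\min_{w\in\mathcal K_q}R$. Then $\frac12|x|^2\le R_*^2\le2(|x|^2+\operatorname{dist}(\lambda,\mathcal K_q)^2)$, so (8) gives $R_*'\le\beta R_*+C$. This proves the first bound in (c). The second follows by summing $|\lambda'-\lambda|\le C(1+|x|)$.

Finally, $R_0\le r+|x_0|$ and $\delta\le r$. By (8),
$$R_1\le r+|x_0|-\frac{c\delta^2}{r+|x_0|}+C\le r-\frac{c\delta^2}{r}+2|x_0|+C.$$
Each later step adds at most $C$, and $|\lambda_t-w|\le R_t+|x_t|$. This proves (d).

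## Appendix B: Proof of Theorem 1

Let $y^{(j)}$ be the iterate at the start of stage $j$, let $T_j$ be the length of that stage, and put $S_j=1+|y^{(j)}|$. The *cost* of a time interval is the sum of $e_t^2$ over it. By Lemma 1(a), stage $j$ costs at most $CS_j^3$, and there are constants $H>1$ and $B_1$ such that
$$S_{j+1}\le HS_j,\qquad S_{j+1}\le B_1\ \text{ whenever }T_j\ge B_1S_j .$$

Fix $B\ge B_1$ with $B\ge1+|y|$ for all saddle points $y$. Call stage $j$ *regular* if $S_j\le B$. An *excursion* consists of a regular stage and all later stages before the next regular one.

Suppose that stage $0$ is regular, and let $J\le\infty$ be the number of stages in its excursion. The event $J>j$ requires $T_i<B_1BH^i$ for all $i<j$. Hence
$$\Pr(J>j)\le\prod_{i<j}\frac{CH^i}{N}.$$
Put $k=\lfloor\log N/\log H\rfloor$. For $j\le k$, the product is at most $(C/\sqrt N)^j$. Since $S_j\le BH^j$, for large $N$ we obtain

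$$\Pr(J>k)\le\exp\Big(-\frac{\log^2N}{2\log H}+C\log N\Big),\qquad \mathbb E\sum_{j\le k}S_j^3\mathbf 1_{\{J>j\}}\le C.\tag{9}$$

Let $\Omega_t$ be the event that every excursion begun before time $t$ has at most $k$ stages. At most $t$ excursions begin before time $t$, and their expected number is at most $1+Ct/N$. Applying (9) at the start of each, by the strong Markov property, proves both claims.

## Appendix C: Proof of Theorem 2

Put
$$W=u+z,\qquad d=u-z,\qquad f=h_{\min}u-z,\qquad \omega=1+a\max_q\kappa_q,$$
and let $\mathcal S=\{y\ge0:\ f-\omega/2\le x\le2d,\ f\le2\omega\}$. On $\mathcal S$, we have $d\ge0$ and $|y|\le CW$. The saddle point of state $q$ has $f\le x=a/h_q\le d$, so it lies in $\mathcal S$.

*Lemma 2 (Absorbing Set):* The set $\mathcal S$ is invariant, and it is entered within a time bounded in terms of $y_0$, uniformly over channel paths. On $\mathcal S$, the projection of $u$ is inactive. There is a constant $B_0$ such that, on $\mathcal S$, $z'=M$ implies $W'\le B_0$, and
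$$W+g_q-x\mathbf 1_{\{h_q<1\}}\le W'\le\max\{W+g_q,B_0\}.\tag{10}$$

*Proof:* From (4) and (5), at every point $f\le x'\le[d]^+$, and
$$f'\le f+\gamma_q(\omega-x),\qquad d+\gamma_q\kappa_qa-\frac x8\le d'\le d+\gamma_q(\omega-x).\tag{11}$$
Thus $x\ge f-\omega/2$ holds from the first step on. It follows that $f'\le f+\gamma_q(3\omega/2-f)$, so $f\le2\omega$ is reached and preserved.

If $x\le2d$, then $d'\ge3d/4\ge x'/2$, so this condition is preserved. It is also reached. While it fails and $d\ge0$, we have $2d_{t+1}<x_{t+1}\le d_t$. Then $d$ and $x$ decay geometrically, which contradicts the lower bound in (11) after boundedly many steps. If instead $d$ becomes negative, then $x$ vanishes from the next step on, and $d$ grows by at least $\min_q\gamma_q\kappa_qa$ per step until $0=x\le2d$.

On $\mathcal S$, we have $\gamma_q\kappa_qh_qx\le x/8\le u$, so the projection of $u$ is inactive. Hence $W'\ge W+g_q-\gamma_q(\kappa_qh_q-1)x$, with equality unless $z'=M$. If $z'=M$, then $f'\le2\omega$ gives $W'\le B_0:=M+(M+2\omega)/h_{\min}$. With (5), this proves (10). ■

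Let $\mathcal F_t=\sigma(q_0,\dots,q_t)$, so that $y_t$ is $\mathcal F_{t-1}$-measurable. Since $G$ is irreducible, we may fix $\psi$ with $(G\psi)(q)=\bar g-g_q$. Then
$$\mathbb E\big[N(\psi(q_t)-\psi(q_{t-1}))\,\big|\,\mathcal F_{t-1}\big]=\bar g-g_{q_{t-1}}+o(1),\tag{12}$$
uniformly as $N\to\infty$.

### A. The Case $\Gamma<1$

By Lemma 1(a), we may enlarge $B$ so that any stage that visits $\mathcal S\cap\{W\le B_0\}$ is followed by a regular stage. Consider an excursion starting in $\mathcal S$ at time $0$, and let
$$\sigma=\min\Big\{t:\sum_{s<t}g_{q_s}\le-W_0\Big\}.$$
At time $\sigma$, the partial sum is at its running minimum. Iterating the upper bound in (10) therefore gives $W_\sigma\le B_0$. So the stages $j<J$ all start by time $\sigma$, and they satisfy $S_j\le C(1+\sigma)$. The excursion thus costs at most $C(1+\sigma)^4$.

Recall that $\bar g<0$. By (12), $\sum_{s<t}g_{q_s}$ is at most $\bar gt/2+CN$ plus a martingale with increments $\mathcal O(N)$. Azuma's inequality gives $\Pr(\sigma>t)\le e^{-ct/N^2}$ for $t\ge CN$. Hence $\mathbb E(1+\sigma)^8\le CN^{16}$.

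By (9) and the Cauchy–Schwarz inequality, the expected cost of the excursion is at most
$$C+CN^8\Pr(J>k)^{1/2}\le C.$$
The same estimate of $\sigma$, with constants depending on $y_0$, shows that the expected cost before the first regular stage in $\mathcal S$ is finite. On average, at most $1+Ct/N$ excursions begin before time $t$. This proves (i).

### B. The Case $\Gamma>1$

*Lemma 3 (Escape):* Let $\bar g>0$. There are constants $C_1,K,N_0$, independent of $M$, such that the following hold for $N\ge N_0$ and $y_0\in\mathcal S$.

(a) $\Pr(d_t\le C_1N)\ge3/4$ for all $t$ beyond a time depending only on $N$ and an upper bound on $d_0$.

(b) Suppose that $d_0\le C_1N$ and $W_0\ge KN$. Then, with probability at least $1/2$, for all $t\ge0$ we have $W_t\ge(W_0+\bar gt)/2$, and $x_{t+1}=0$ if $h_{q_t}<1$.

*Proof:* By (11), $d$ grows by at most $\omega/2$ per step. If $h_{q_s}=1$, then $x_{s+1}=d_s$, so $d_{s+2}\le(1-\gamma_{\min})d_s+\omega$.

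Let $\hat N=\lceil N\rceil$, and let $E$ be the event that a state of gain $1$ occurs in $[t,t+\hat N-2]$. Its probability given the past is at least $c$, since $e^G$ has positive entries. Moreover,
$$d_{t+\hat N}\le(1-\gamma_{\min}\mathbf 1_E)d_t+\hat N\omega .$$
By Minkowski's inequality, for a suitable $C_1$,
$$(\mathbb E\,d_t^2)^{1/2}\le(1-c)^{\lfloor t/\hat N\rfloor}d_0+C_1N/4 .$$
Chebyshev's inequality gives (a).

Under the assumptions of (b), we have $\mathbb E\,d_t^2\le CN^2$ and $\mathbb E\,x_t^2\le CN^2$ for all $t$. Summing (11) and using $d\ge0$ gives $\sum_{s\le t}x_s\le C(N+t)$. Put $I_t=\mathbf 1_{\{q_t\ne q_{t-1}\}}$ and
$$\xi_t=N(\psi(q_t)-\psi(q_{t-1}))-x_tI_t,\qquad Y_t=\sum_{s=1}^t\big(\xi_s-\mathbb E[\xi_s|\mathcal F_{s-1}]\big).$$
Since $\mathbb E[I_t|\mathcal F_{t-1}]\le C/N$, we have $\mathbb E\,\xi_t^2\le CN$. By (12), for large $N$,
$$\sum_{s<t}g_{q_s}-\sum_{s=1}^tx_sI_s\ge Y_t+\tfrac34\bar gt-CN.\tag{13}$$

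Let $h_*$ be the largest gain below $1$, which exists because $\bar g>0$. Put $\eta=(1-h_*)\min\{1,\bar g\}/4$, and consider the event
$$|Y_t|\le\eta(KN+t)\quad\text{and}\quad d_t\le\eta(KN+t)\qquad\text{for all }t.\tag{14}$$

For a square-integrable martingale with $Y_0=0$ and positive increasing $c_t$, the Hájek–Rényi–Chow inequality [19] states that
$$\Pr(\exists t:|Y_t|\ge c_t)\le\sum_t\mathbb E(Y_t-Y_{t-1})^2/c_t^2 .$$
So the first condition in (14) fails with probability at most $C/K$. For large $K$, the second condition follows from $d_t\le\eta(KN+t)/2$ at the multiples of $\hat N$. By Chebyshev's inequality, it fails with probability at most $\sum_{j\ge0}C/(K+j)^2\le C/K$. Thus (14) has probability at least $1/2$ when $K$ is large.

On (14), we prove by induction that
$$W_t\ge(W_0+\bar gt)/2\quad\text{and}\quad d_t\le(1-h_*)W_t/2 .$$
The first inequality implies the second, by (14) and the choice of $\eta$. The second implies $x_{t+1}=0$ if $h_{q_t}<1$, because $h_qu-z=d-(1-h_q)u$ and $u\ge W/2$.

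Suppose that both hold before time $t$. Then $x_s\mathbf 1_{\{h_{q_s}<1\}}\le x_sI_s$ for $1\le s<t$. Using (10), (13), (14) and $x_0\le2C_1N$, we get
$$W_t\ge W_0-CN-KN/4+\bar gt/2 .$$
For $K\ge4C$, this closes the induction. ■

Apply Lemma 3 also to the auxiliary channel family $G_N\equiv G$, and call its constants $C_1^\circ,K^\circ,N_0^\circ$. Set $M_0=K^\circ N_0^\circ$, and fix $d_*\ge C_1^\circ N_0^\circ$.

*Lemma 4 (Accessibility):* Let $M\ge M_0$. For every $w>0$ and every bounded subset of $\mathcal S$, there is a $t_1$, independent of $N$, such that from every point of that subset
$$\Pr(W_{t_1}\ge w,\ d_{t_1}\le d_*)\ge(c/N)^{t_1}.$$
This holds for all $N$ beyond a threshold that depends only on the channel family.

*Proof:* Run the auxiliary chain $I+G/N_0^\circ$. By Lemma 3(a), it reaches $d\le C_1^\circ N_0^\circ$ at a fixed time with positive probability. Since $W\ge M\ge K^\circ N_0^\circ$, both parts of Lemma 3 apply from there. At a fixed later time, $W\ge w$ and $d\le d_*$ hold with conditional probability at least $1/4$.

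So some channel path of length $t_1$ achieves these inequalities, using only holding steps and transitions with positive rate under $G$. For large $N$, each such step has probability at least $c/N$ under the actual channel. ■

Now fix a large $N$ with $C_1N\ge d_*$, and let $\mathcal E$ be the event described in (ii). From any point of $\mathcal S$, the process reaches $d\le C_1N$ with probability at least $3/4$. If $W\ge KN$ at that time, Lemma 3(b) applies. Otherwise, we first use Lemma 4 with $w=KN$ on the bounded set $\mathcal S\cap\{W<KN\}$.

Hence $\mathcal E$ has probability at least some $p_N>0$, uniformly over starting points in $\mathcal S$ and channel states. Since $\mathcal E$ is shift invariant, Lemma 2 gives $\Pr(\mathcal E|\mathcal F_t)\ge p_N$ for all large $t$. Lévy's zero–one law yields $\Pr(\mathcal E)=1$.

## Appendix D: Proof of Theorem 3

Put $\chi=a/h^2$. The assumption $\Gamma>1$ implies $\chi>1$, and
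$$\rho=\frac{1+\chi}{2}\cdot\frac{1+h}{1+\chi h}=1+\frac{(\chi-1)(1-h)}{2(1+\chi h)} .$$
The whole trajectory lies in $\mathcal S$.

### A. Lower Bound

In the state of gain $1$, (10) gives $W'\le\max\{W,B_0\}$. In the fade, put $F=u+\chi z$. Unless $z'=M$, we have $F'-F=\gamma x(a-h)/h^2\le0$. So $F'\le\max\{F,C\}$ by Lemma 2.

On $\mathcal S$, we have $hu-2\omega\le z\le u$. Together with the identity $(1+h)F-(1+\chi h)W=(\chi-1)(z-hu)$, this gives
$$F\le\frac{1+\chi}2\,W,\qquad W\le\frac{1+h}{1+\chi h}\,F+C .$$
Let $Z_j$ be the value at the start of stage $j$ of the function, $W$ or $F$, belonging to that stage. Then $Z_{j+2}\le\rho Z_j+C$. Along an excursion, therefore, $S_j\le C\rho^{j/2}$.

The proof of (9) now applies with $H=\sqrt\rho$. So each regular stage is the last regular one with conditional probability at most
$$p_+=\exp\big(-\log^2N/\log\rho+C\log N\big).$$
With probability at least $1-1/N$, there are thus at least $\lfloor1/(Np_+)\rfloor$ regular stages.

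By Lemma 1(a), a regular stage contains a time with $e_t\le\epsilon$ once its length exceeds a constant. For large $N$, this has conditional probability at least $1/2$. Hence $L_N\ge\frac14\lfloor1/(Np_+)\rfloor$ with probability tending to one.

### B. Upper Bound

Take $d_*\ge\omega/\gamma+\omega+1$, and fix a small $\eta>0$. Suppose that $d\le d_*$ and $W=w\ge w_0$, where $w_0\ge K$ is a large constant depending on $\eta$. Put
$$t_w=\frac{(1-h)w}{2\gamma(1+\chi h)} .$$
A *cycle* is a fade with length in $[(1-2\eta)t_w,(1-\eta)t_w]$, followed by a stage of gain $1$ with length in $[\eta w,2\eta w]$.

Initially, $x\le2d_*$. During the fade, induction shows that $x_t=0$ for $t\ge1$ and that
$$u_t=\frac w2+\gamma\chi t+\mathcal O(1),\qquad z_t\ge\frac w2-\gamma t-\mathcal O(1).$$
Indeed, these estimates give $hu_t-z_t\le-\eta(1-h)w/2+\mathcal O(1)<0$. Since $\gamma(\chi-1)t_w=(\rho-1)w$, the fade ends with
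$$W\ge w+(1-2\eta)(\rho-1)w-\mathcal O(1).$$

In the next stage, $W$ loses at most $\gamma$ per step by (10). Also $d_{t+2}\le(1-\gamma)d_t+\omega$, so $d$ falls from $\mathcal O(w)$ to at most $d_*$. Thus the cycle ends with $d\le d_*$ and $W\ge\rho_\eta w$. Here $\rho_\eta=\rho-C\eta>1$, with $C$ independent of $\eta$.

From now on, constants may depend on $\eta$. If $w\le KN$, each of the two length windows has probability at least $cw/N$.

Start at any time with $e_t\le\epsilon$. By Lemma 4, with probability at least $N^{-C}$ we reach $W\ge w_0$ and $d\le d_*$, with the channel in the fade, in a bounded time. Now require successive cycles until $W\ge KN$. This takes at most $k=\lceil\log N/\log\rho_\eta\rceil$ cycles and at most $CN$ steps. Afterwards, by Lemma 3(b), $W$ stays above $KN/2$ forever with probability at least $1/2$. For large $N$, this forces $e_t>\epsilon$.

The whole scenario has probability at least
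$$\tfrac12N^{-C}\prod_{j<k}c\Big(\frac{\rho_\eta^{\,j}}N\Big)^2\ \ge\ p_-:=\exp\Big(-\frac{\log^2N}{\log\rho_\eta}-C\log N\Big).$$
Apply this at successive times with $e_t\le\epsilon$ that are at least $CN$ apart. The strong Markov property gives $\mathbb E L_N\le CN/p_-$. Markov's inequality, followed by $\eta\to0$, completes the proof.

## Appendix E: Proof of Theorem 4

### A. Necessity

Suppose that the matrices $\Lambda_q$ are not proportional. After relabeling, the ratio $k_q=\Lambda_{q,11}/\Lambda_{q,22}$ is not constant. For $\sigma>0$, put
$$k=\min_qk_q,\qquad \kappa_q=\frac{k_q}k,\qquad \gamma_q=\frac{\sigma^2\Lambda_{q,22}}{D_{q,11}},\qquad \bar\kappa=\frac{\sum_q\pi_q\gamma_q\kappa_q}{\sum_q\pi_q\gamma_q}.$$
Then $\bar\kappa>1$, and $\bar\kappa$ does not depend on $\sigma$.

Choose $h<1$ so close to $1$ that $h\bar\kappa>1$, and $h\kappa_q\ge1$ whenever $\kappa_q>1$. Set $h_q=1$ if $\kappa_q=1$, and $h_q=h$ otherwise. Choose $a\in(1/\bar\kappa,h)$, and take $\sigma$ small enough for (5). Then $\Gamma=a\bar\kappa>1$. Finally, take $M\ge M_0$.

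With subscripts on $x$ and $\lambda$ now denoting coordinates, let
$$\phi_q(x)=\sum_i\frac{x_i^2}{2D_{q,ii}}+\frac{Mx_1}{D_{q,11}},$$
and let the first two constraints be
$$\frac{\sigma}{\sqrt k\,D_{q,11}}(a-h_qx_1)\le0,\qquad \frac{\sigma}{D_{q,11}}(x_1-1)\le0 .$$
Let all other constraints be $0\le1$. This problem is admissible with $\mu=1$, because the left side of (A3) equals $\gamma_q(1+\kappa_qh_q^2)\le1/8$. The variables $x_1$, $u=\sigma\lambda_1/\sqrt k$ and $v=\sigma\lambda_2$ follow (4) exactly. Theorem 2(ii) gives divergence.

### B. Sufficiency

Rescale the constraints so that $\Lambda_q=s_qI$. The coordinates of Lemma 1 then multiply $\lambda$ by a scalar. Hence its estimates hold in one common norm on $\lambda$, with leading coefficient one in (b) and (d). This is the only use of proportionality.

Put $\mathcal K=\bigcap_q\mathcal K_q$ and $r(\lambda)=\operatorname{dist}(\lambda,\mathcal K)$. By [15],
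$$r(\lambda)\le C\max_q\operatorname{dist}(\lambda,\mathcal K_q).\tag{15}$$
Choose $\ell$, independent of $N$, so that a block of $\ell$ consecutive stages visits all states with probability at least $1/2$. Call this event $E$.

For the block of stages $0,\dots,\ell-1$, let $r_j=r(\lambda^{(j)})$. Let $\delta_j\le r_j$ be the distance from $\lambda^{(j)}$ to the cone $\mathcal K_q$ of stage $j$. Put
$$S=1+|y^{(0)}|,\quad \tau_j=\min\{T_j,S\},\quad \tau=\sum_{j<\ell}\tau_j,\quad X=\sum_{j=1}^{\ell}|x^{(j)}|,\quad \zeta=|x^{(0)}|+X+\tau .$$

*Step 1: Estimates over one block.* By Lemma 1(a), $|y|\le CS$ throughout the block. So $T_j$ may be replaced by $\tau_j$ in Lemma 1(d) and in the second bound of Lemma 1(c). Taking $w$ to be the projection of $\lambda^{(j)}$ on $\mathcal K$, we get
$$r_{j+1}\le r_j-c\delta_j^2/r_j+C\zeta,\qquad |\lambda^{(j+1)}-\lambda^{(j)}|\le C(\delta_j+\zeta).$$
In particular, $r_j\le r_0+C\zeta$.

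On $E$, the second inequality and (15) give $r_0\le C(\max_j\delta_j+\zeta)$. If $r_0$ exceeds a large multiple of $\zeta$, then some $\delta_j\ge cr_0$, while all $r_j\le2r_0$. Therefore, in every case,
$$r_\ell\le(1-c\mathbf 1_E)r_0+C\zeta.\tag{16}$$

Lemma 1(b), with $\min\{T_0,|\lambda^{(0)}|\}\ge\tau_0-1-|x^{(0)}|$, gives
$$|\lambda^{(\ell)}|\le|\lambda^{(0)}|-c\tau_0+C(1+|x^{(0)}|+X).\tag{17}$$

The geometric stage lengths satisfy $\mathbb E\tau_0\ge c\min\{N,S\}$ and $\mathbb E\tau\le C\min\{N,S\}$. Also, the conditional mean of $\beta^{T_j}$ is at most $C/N$. So Lemma 1(c) gives $\mathbb EX\le C+C(r_0+\mathbb E\zeta)/N$. For large $N$, this yields
$$\mathbb EX\le C+C(r_0+|x^{(0)}|)/N.\tag{18}$$

*Step 2: A drift inequality.* Let
$$\Phi(y)=1+|\lambda|+\eta\,r(\lambda)+C_2|x|,$$
where $\eta\in(0,1]$ and $C_2\ge2$ is a large constant independent of $\eta$. Write $\Phi_j=\Phi(y^{(j)})$. By (16) and (17), $\Phi_\ell\le\Phi_0-U+V$, where
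$$U=c\tau_0+c\eta r_0\mathbf 1_E+|x^{(0)}|,\qquad V=C(1+X+\eta\tau).$$
Taking $c\le1$, we have $0\le U\le\Phi_0$ and $0\le V\le C\Phi_0$. Hence
$$\Phi_\ell^4\le(\Phi_0-U)^4+C\Phi_0^3V\le\Phi_0^4-\Phi_0^3(U-CV).$$

By (18), with constants independent of $\eta$ and $N$,
$$\mathbb E(U-CV)\ge(c-C\eta)\min\{N,S\}+\Big(c\eta-\frac CN\Big)r_0+\Big(1-\frac CN\Big)|x^{(0)}|-C .$$
Choose $\eta$ small, and then $N$ large. The right side is then at least $1$ whenever $S$ exceeds a constant. Consequently, from every starting point,
$$\mathbb E\,\Phi_\ell^4\le\Phi_0^4-\Phi_0^3+C.\tag{19}$$

*Step 3: Summation.* By Lemma 1(a), the block costs at most $C\Phi_0^3$. Whether a block begins before time $t$ is known at its start, and the expected number of such blocks is at most $1+Ct/N$. Summing (19) over them gives
$$\sum_{s<t}\mathbb E\,e_s^2\le C\big((1+|y_0|)^4+t/N\big).$$
Therefore $\mathrm{MSE}\le C/N$.
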